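\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Causal multipliers and impulse-free LQ optimal control\\ of well-posed linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to determine when a singular linear-quadratic (LQ) problem for a well-posed system on Hilbert spaces has impulse-free, by which we mean square-integrable, optimal controls. In finite dimensions this is decided by a generalised Riccati equation, but under boundary control it is not. For a stable time-invariant system with a nonnegative Popov function, we show that every reachable state has such a control if and only if the Popov function can be approximated by an $H^\infty$ function with relative error less than one. No coercivity or rank condition is assumed. The least error gives the exact worst-case energy of the optimal control and a sharp estimate of its Sobolev regularity. One further condition covers unreachable states, and a counterpart holds for time-varying and finite-horizon problems, with bounds uniform in the initial time. For finitely many inputs the criterion is equivalent to the existence of a spectral factor satisfying a Muckenhoupt condition and a corona condition.
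\end{abstract}

\section{Introduction}

The first question to be asked of an LQ problem is whether its infimum is attained. If the cost is coercive in the input, the problem is \emph{regular}, and a unique optimal control exists for very general infinite-dimensional systems, see e.g.\ \cite{WW,St97,Mik}. Otherwise the problem is \emph{singular}, and even in finite dimensions the optimum may require impulses \cite{HaS,WKS}. For finite-dimensional systems with a nonnegative cost that can be made finite, Ferrante and Ntogramatzidis \cite{FN14} showed that impulses are not needed if the constrained generalised Riccati equation
\begin{equation}\label{cgcare}
XA+A^*X-(S+XB)R^\dagger(S^*+B^*X)+Q=0,\qquad \ker R\subseteq\ker(S+XB),
\end{equation}
has a symmetric solution. They conjectured the converse, and proved it in \cite{FN16}, together with the equivalence with the geometric condition $\mathcal S^\star=\mathcal R^\star$.

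Beyond this setting, much more is known about the optimal cost than about optimal controls. For infinite-dimensional systems the optimal cost solves an operator Lur'e equation \cite{Reis,HR}. Optimal controls are the solutions of an associated differential-algebraic equation, which may have none. Opmeer and Staffans \cite{OS} obtain an optimal control under left-invertibility and a finite cost condition. These hypotheses admit finite-dimensional problems with impulsive solutions, so they do not decide whether the control is a function. For time-varying and stochastic problems, an optimal control exists exactly when the optimal controls of the regularised problems stay bounded \cite{SLY,ZYM}. To our knowledge, no necessary and sufficient condition on the Popov function has been given for general well-posed systems. Equation (\ref{cgcare}) cannot provide one. When $R=0$ it describes only problems in which the zero control is optimal, whereas the heat equation with cost-free Dirichlet control has nonzero square-integrable optimal controls (Proposition \ref{heat}).

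This paper supplies the missing condition. Let $\Phi\ge0$ be the Popov operator, i.e., the operator of the quadratic form that gives the cost from zero initial state. We call a bounded causal operator $Z$ a \emph{multiplier} if, for some $\gamma<1$,
\[
\|(\Phi-Z)v\|\le\gamma\,\|\Phi v\|\qquad\text{for all inputs }v.
\]
Our first main result (Theorem \ref{main1}) is that a multiplier exists if and only if every past input has an optimal continuation, with a bound independent of the starting time. A variant covers arbitrary initial states. Our second main result (Theorem \ref{main2}) is a frequency theorem for singular problems. For stable time-invariant systems, every reachable state has an optimal control if and only if there is a multiplier in $H^\infty$. If $\sin\theta$ is the least possible $\gamma$, the optimal continuation has norm exactly $\tan\theta$, and optimal controls inherit Sobolev regularity of any order below $\frac12-\frac\theta\pi$. For finitely many inputs we also give an explicit characterisation (Theorem \ref{main3}), which takes the place of $\mathcal S^\star=\mathcal R^\star$. With one input, it says that the Popov function is either zero or a Muckenhoupt $A_2$ weight. With several inputs, solvability can be destroyed by an arbitrarily small relative change of the Popov function, and in the full-rank case we determine when this happens (Proposition \ref{robust}).

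The tools are classical. Lemma \ref{dual} is Douglas' lemma \cite{Dou}; for a single subspace, the resulting property is the compatibility studied in \cite{CMS}. Lemma \ref{key} uses Arveson's distance formula \cite{Arv}, for a pair of nests, with the usual proof by Parrott's theorem \cite{Par}. The closest predecessors of the multiplier inequality are the Helson--Szeg\H{o} theorem \cite{HeS}, in the form given by Cotlar and Sadosky \cite{CS}, and the criterion of Devinatz and Shinbrot \cite{DS} for the invertibility of a compression of an invertible operator. Here $\Phi$ may have a kernel and its range need not be closed. Theorem \ref{main3} relies on the theorem of Treil and Volberg \cite{TV} and on the corona theorem \cite{Car,Fuh}.

\medskip
\noindent\textbf{Notation.} Hilbert spaces are complex and separable. For a time interval $\II=(t_0,T)$, with $-\infty\le t_0<T\le\infty$, and an input space $U$, we set $\gU=L^2(\II;U)$. For real $t$ with $t_0\le t<T$, we denote by $P_t$ the multiplication by the indicator function of $(t,T)$, and we set $P_t^\perp=I-P_t$ and $\gU_t=P_t\,\gU$. An operator $Z$ is \emph{causal} if $Z\gU_t\subseteq\gU_t$ for all $t$. The space $H^\infty$ consists of the bounded analytic functions on $\re s>0$. The Laplace transform of $u$ is $\hat u$, and a function of $i\omega$ is identified with the shift-invariant operator that it defines on $L^2(\real)$. Controls are always square-integrable on the whole horizon. On an infinite horizon this is a stronger requirement than the one made in \cite{FN14}, see Remark \ref{rational}.

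\section{Causal multipliers}

Consider a linear system with input space $U$ and state space $\gX$. The cost of starting at time $t$ from the state $x$ and applying $u\in\gU_t$ has the form
\begin{equation}\label{cost}
J_t(x,u)=J_t(x,0)+2\re\ip{\Gamma_tx}{u}+\ip{\Phi u}{u},
\end{equation}
where $\Phi:\gU\to\gU$ and $\Gamma_t:\gX\to\gU_t$ are bounded. Let $\gB_t:\gU\to\gX$ give the state reached at time $t$ from rest. Our standing assumption is
\begin{equation}\label{standing}
\Phi=\Phi^*\ge0,\qquad \Gamma_t\gB_t=P_t\Phi P_t^\perp,\qquad \sup_t\|\gB_t\|<\infty .
\end{equation}
This covers well-posed linear systems \cite{St05}, time-varying or not, on a finite interval, and stable ones on an infinite interval. Indeed, let $y=\Psi_tx+\gF u$ be the output, with $\gF$ causal, and let the cost be $\int_t^T\ip{\Pi y}{y}\,d\tau$, where $\Pi=\Pi^*$ is a bounded and possibly indefinite weight. The input can be included in $y$, and so can $x(T)$ if there is a terminal penalty. Then $\Phi=\gF^*\Pi\gF$ and $\Gamma_t=P_t\gF^*\Pi\Psi_t$. The identity in (\ref{standing}) follows from $\Psi_t\gB_t=P_t\gF P_t^\perp$, and $\Phi\ge0$ is necessary for the costs to be bounded below.

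By convexity, $u\in\gU_t$ is optimal for $(t,x)$ if and only if
\begin{equation}\label{euler}
P_t\Phi u+\Gamma_tx=0 .
\end{equation}
If $x=\gB_tp$ is reached by a past input $p\in\ima P_t^\perp$, this becomes $P_t\Phi(p+u)=0$, and we call $u$ an \emph{optimal continuation} of $p$. The \emph{gain} $\kappa\in[0,\infty]$ is the infimum of the constants $k$ such that, for every $t$, every $p\in\ima P_t^\perp$ has an optimal continuation with $\|u\|\le k\|p\|$. It depends only on $\Phi$.

For $0\le\gamma<1$, a \emph{multiplier of level $\gamma$} is a bounded causal operator $Z$ on $\gU$ such that
\begin{equation}\label{MI}
\|(\Phi-Z)v\|\le\gamma\,\|\Phi v\|\qquad\forall\,v\in\gU .
\end{equation}
Equivalently, $\Phi Z+Z^*\Phi-Z^*Z\ge(1-\gamma^2)\Phi^2$. This condition is convex in $Z$.

\begin{lemma}\label{dual}
Let $N:\gU\to L^2(\II;U')$ be bounded, let $t$ be fixed and let $k\ge0$.
\begin{description}
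\item[(1)] Given $g=P_tg$, the equation $P_tNu=g$ has a solution $u\in\gU_t$ with $\|u\|\le k$ if and only if $|\ip gv|\le k\|P_tN^*v\|$ for all $v=P_tv$.
\item[(2)] The equation $P_tN(p+u)=0$ has, for every $p\in\ima P_t^\perp$, a solution $u\in\gU_t$ with $\|u\|\le k\|p\|$ if and only if $\|P_t^\perp N^*v\|\le k\|P_tN^*v\|$ for all $v=P_tv$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(1).} The equation means that $\ip{u}{P_tN^*v}=\ip gv$ for all $v=P_tv$, so the inequality is necessary. If it holds, $P_tN^*v\mapsto\ip vg$ is a well-defined linear functional of norm at most $k$ on a subspace of $\gU_t$, and the Riesz theorem gives $u$.

\textbf{(2).} Apply (1) to $g=-P_tNp$ and take the supremum over $\|p\|=1$.
\end{proof}

The next lemma shows that one causal operator accounts for all these inequalities at once, with no loss in the constant.

\begin{lemma}\label{key}
A multiplier of level $\gamma$ exists if and only if
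\begin{equation}\label{angle}
\|P_t^\perp\Phi v\|\le\gamma\,\|\Phi v\|\qquad\text{for all $t$ and all }v\in\gU_t .
\end{equation}
\end{lemma}

\begin{proof}
If $Z$ is a multiplier and $v\in\gU_t$, then $P_t^\perp\Phi v=P_t^\perp(\Phi-Z)v$, which gives (\ref{angle}).

Conversely, let $M_t$ be the orthogonal projector onto the closure of $\Phi\,\gU_t$. As $t$ increases, $M_t$ decreases and $P_t^\perp$ increases. Condition (\ref{angle}) says that $\|P_t^\perp M_t\|\le\gamma$. We look for an operator $Y$ on $\gU$ such that, for all $t$,
\begin{equation}\label{Y}
\|Y\|\le\gamma,\qquad P_t^\perp YM_t=P_t^\perp M_t .
\end{equation}
First take finitely many times $t_1<\dots<t_n$, and abbreviate the subscript $t_j$ to $j$. The operator $Y_1=P_1^\perp M_1$ satisfies (\ref{Y}) at $t_1$. Suppose that $Y_j$ satisfies (\ref{Y}) at $t_1,\dots,t_j$, and consider the equations
\[
P_j^\perp Y_{j+1}=P_j^\perp Y_j,\qquad Y_{j+1}M_{j+1}=P_{j+1}^\perp M_{j+1}.
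\]
They prescribe one row and one column of a $2\times2$ operator matrix, each of norm at most $\gamma$. They agree on the common entry, because
\[
P_j^\perp Y_jM_{j+1}=(P_j^\perp Y_jM_j)M_{j+1}=P_j^\perp M_{j+1}=P_j^\perp(P_{j+1}^\perp M_{j+1}).
\]
Parrott's theorem \cite{Par} states that the remaining entry can then be chosen so that $\|Y_{j+1}\|\le\gamma$. The resulting operator satisfies (\ref{Y}) at $t_1,\dots,t_{j+1}$.

For each $t$, the solutions of (\ref{Y}) form a compact set in the weak operator topology. We have shown that these sets have the finite intersection property, so some $Y$ belongs to all of them. Let $Z=(I-Y)\Phi$. Then (\ref{MI}) holds, and $Z$ is causal because $P_t^\perp Zv=P_t^\perp(I-Y)M_t\Phi v=0$ for $v\in\gU_t$.
\end{proof}

\begin{remark}\label{riccati}
The generalised Riccati equation produces multipliers of a special kind. In the finite-dimensional setting of \cite{FN14}, suppose that the differential version of (\ref{cgcare}), including the kernel condition, has a solution on $[0,T]$ with the prescribed terminal value. Let $K$ be the corresponding feedback gain. Completing the square gives $\Phi=\Xi^*R\,\Xi$, where $\Xi u=u+Kx$ is causal and has a causal inverse. The causal projection $E=\Xi^{-1}R^\dagger R\,\Xi$ satisfies $\Phi E=\Phi$ and $\|Ev\|^2\le C\ip{\Phi v}{v}$. If $\Phi\neq0$ and $\varepsilon>0$ is small, then
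\[
\|(\Phi-\varepsilon E)v\|^2\le\|\Phi v\|^2-\varepsilon\ip{\Phi v}{v}\le(1-\varepsilon/\|\Phi\|)\,\|\Phi v\|^2 .
\]
Thus $\varepsilon E$ is a multiplier. For a regular problem one can take $E=I$.
\end{remark}

\section{The finite-horizon LQ problem}

We can now state the first main result. It requires neither time invariance nor, on a finite horizon, stability. The proof is valid for any interval $\II$, and we shall use it again for $\II=\real$.

\begin{theorem}\label{main1}
Assume (\ref{standing}).
\begin{description}
\item[(1)] The gain $\kappa$ is finite if and only if a multiplier exists. In this case the least level of a multiplier is attained and equals $\kappa/\sqrt{1+\kappa^2}$.
\item[(2)] The following statements are equivalent:
\begin{description}
\item[(A)] there is a constant $c$ such that every initial pair $(t,x)$ has an optimal control with $\|u\|\le c\|x\|$;
\item[(B)] there are a bounded causal operator $Z$ and a constant $c'$ such that
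\begin{equation}\label{weak}
\re\ip{\Phi v}{Zv}\ge\|Zv\|^2\quad\forall\,v\in\gU,\qquad
\|\Gamma_t^*v\|\le c'\|Zv\|\quad\forall\,t,\ \forall\,v\in\gU_t .
\end{equation}
\end{description}
\end{description}
The implication from (B) to (A) does not use the assumptions on $\gB_t$, and holds with $c=c'$.
\end{theorem}

\begin{proof}
\textbf{(1).} By Lemma \ref{dual}(2), $\kappa\le k$ if and only if $\|P_t^\perp\Phi v\|\le k\|P_t\Phi v\|$ for all $t$ and $v\in\gU_t$. Since $\|\Phi v\|^2=\|P_t^\perp\Phi v\|^2+\|P_t\Phi v\|^2$, this is (\ref{angle}) with $\gamma=k/\sqrt{1+k^2}$. Lemma \ref{key} gives the claim.

\textbf{(2).} Assume (A). By (\ref{standing}), $\kappa\le c\sup_t\|\gB_t\|$, so there is a multiplier $Z_0$ of some level $\gamma<1$. From (\ref{MI}) we obtain
\[
2\re\ip{\Phi v}{Z_0v}\ge\|Z_0v\|^2,\qquad \|Z_0v\|\ge(1-\gamma)\|\Phi v\| .
\]
Lemma \ref{dual}(1), applied to (\ref{euler}), gives $\|\Gamma_t^*v\|\le c\|P_t\Phi v\|\le c\|\Phi v\|$ for $v\in\gU_t$. Hence $Z=Z_0/2$ satisfies (\ref{weak}) with $c'=2c/(1-\gamma)$.

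Assume (B), and let $v\in\gU_t$. Since $Zv\in\gU_t$, we have $\|Zv\|^2\le\re\ip{P_t\Phi v}{Zv}$, so that $\|Zv\|\le\|P_t\Phi v\|$. Therefore $|\ip{\Gamma_tx}{v}|\le c'\|x\|\,\|P_t\Phi v\|$, and Lemma \ref{dual}(1) gives (A).
\end{proof}

\begin{remark}
Uniformity in $t$ is a real restriction. For $\dot x=u$ with cost $|x(T)|^2$, the smallest optimal control has norm $(T-t)^{-1/2}|x|$. Such cases can be treated by restricting $t$ to a subset of initial times, for example $[0,T-\varepsilon]$. Theorem \ref{main1} and its proof remain valid if causality is also required only at those times.
\end{remark}

A multiplier can often be found without solving the LQ problem. As an illustration, let $\Omega\subset\real^d$ be a bounded domain with smooth boundary, let $\II=(0,T)$ with $T<\infty$ and $U=L^2(\partial\Omega)$, and consider
\begin{equation}\label{heateq}
\partial_\tau y=\Delta y,\quad y|_{\partial\Omega}=u,\quad y(t)=x\in L^2(\Omega),\qquad
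J_t(x,u)=\int_t^T\|y(\tau)\|^2_{L^2(\Omega)}\,d\tau .
\end{equation}
Solutions are defined by transposition, and the map $\gF$ from $u$ to $y$ with zero initial state is bounded from $\gU$ to $L^2(\II\times\Omega)$, uniformly in $T$ \cite{LM}. This problem is usually studied with an added penalty on $u$, as in \cite{KV}. The operator $Z$ will be a Robin-to-Dirichlet map, and the estimate is of Rellich type.

\begin{proposition}\label{heat}
For every $(t,x)$, problem (\ref{heateq}) has an optimal control with $\|u\|\le c\|x\|$, where $c$ depends only on $\Omega$.
\end{proposition}

\begin{proof}
Here $\Phi=\gF^*\gF$ and $\ip{\Gamma_tx}{v}=\ip{f}{\gF v}$, where $f$ is the solution of (\ref{heateq}) with $u=0$, extended by zero for $\tau<t$. Let $h$ be a smooth real vector field on $\overline\Omega$ which equals the outward unit normal on $\partial\Omega$, and let $D=h\cdot\nabla$. For $\beta>0$ and $v\in C_c^\infty(\II\times\partial\Omega)$, let $z$ be the smooth solution of
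\[
\partial_\tau z=\Delta z,\qquad z(0)=0,\qquad (Dz+\beta z)|_{\partial\Omega}=v .
\]
Put $w=z|_{\partial\Omega}$, so that $z=\gF w$.

The function $e=\gF v-Dz-\beta z$ vanishes at $\tau=0$ and on $\partial\Omega$. It solves $(\partial_\tau-\Delta)e=Lz$, where $L=\Delta D-D\Delta$ is a differential operator of order at most two. Let $q$ solve $(-\partial_\tau-\Delta)q=e$, with $q(T)=0$ and $q|_{\partial\Omega}=0$. Then $\|q\|_{L^2(\II;H^2(\Omega))}\le C\|e\|$ and $\|e\|^2=\ip{Lz}{q}$. Integrate by parts twice in space. Since $q$ vanishes on $\partial\Omega$, the only boundary term pairs $w$ with first derivatives of $q$. The trace theorem therefore gives
\[
\|e\|\le C_1(\|z\|+\|w\|),
\]
with $C_1$ independent of $\beta$ and $T$. With $C_2=\frac12\max|\operatorname{div}h|$, the divergence theorem gives $\re\ip{Dz}{z}\ge\frac12\|w\|^2-C_2\|z\|^2$. Consequently
\[
\re\ip{\Phi v}{w}=\re\ip{Dz+\beta z+e}{z}\ge\tfrac14\|w\|^2+(\beta-C_2-C_1-C_1^2)\|z\|^2 .
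\]
Fix $\beta>C_2+C_1+C_1^2$ and set $Zv=w/4$. The first inequality in (\ref{weak}) holds, and it shows that $Z$ extends to a bounded operator, which is causal. Finally, $\|f\|_{L^2(\II;H_0^1(\Omega))}\le C\|x\|$ and $\|z\|\le\|\gF\|\,\|w\|$, so that
\[
|\ip{\gF v}{f}|=|-\ip{z}{\operatorname{div}(hf)}+\ip{\beta z+e}{f}|\le C'\|w\|\,\|x\| .
\]
This is the second inequality in (\ref{weak}), and Theorem \ref{main1} applies.
\end{proof}

The zero control is not optimal when $x$ is the positive first Dirichlet eigenfunction, since then $\ip{f}{\gF v}>0$ for every smooth nonzero $v\ge0$ in $\gU_t$. Thus the input weight is zero, the control lowers the cost, and yet every initial state has an impulse-free optimal control. By \cite{FN16}, this combination cannot occur in the finite-dimensional problem associated with (\ref{cgcare}).

\section{The infinite-horizon LQ problem}

From now on $\II=\real$, the weight $\Pi$ is constant, and the system is time-invariant, well-posed and \emph{stable} in the sense of \cite{St05}: its semigroup is bounded, and so are $\gB_0$, $\Psi_0$ and $\gF$ on the infinite time axis. Every time-invariant well-posed system is brought to this form by a sufficiently large discount rate, applied to both the cost and the control norm. If $G\in H^\infty$ is the transfer function, $\Phi$ is given by the Popov function
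\[
\Phi(i\omega)=G(i\omega)^*\,\Pi\,G(i\omega).
\]
Only the initial time $0$ needs to be considered. We write $P_+=P_0$, $P_-=P_0^\perp$, $\gU_\pm=P_\pm\gU$ and $\Gamma=\Gamma_0$. A state is \emph{reachable} if it belongs to $\gB_0\,\gU_-$, and $H^\alpha(\real;U)$ is the Sobolev space of order $\alpha$.

The second main result follows. No uniform bound has to be assumed in it.

\begin{theorem}\label{main2}
Consider a stable time-invariant well-posed system with $\Phi\ge0$. Every reachable state has an optimal control if and only if there are $\gamma<1$ and an operator-valued $Z\in H^\infty$ such that, for almost every $\omega$,
\begin{equation}\label{freq}
\|(\Phi(i\omega)-Z(i\omega))\,\xi\|\le\gamma\,\|\Phi(i\omega)\,\xi\|\qquad\forall\,\xi\in U .
\end{equation}
In this case there is a least such $\gamma\ge0$. Write it as $\sin\theta$, with $0\le\theta<\pi/2$. Then:
\begin{description}
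\item[(1)] The gain is $\kappa=\tan\theta$.
\item[(2)] An arbitrary state $x$ has an optimal control if and only if $\Gamma x=P_+\Phi f$ for some $f\in L^2(\real;U)$, which need not vanish in the past. All optimal controls are obtained from one of them by adding the inputs $v\in\gU_+$ with $\Phi v=0$.
\item[(3)] If $f$ in (2) belongs to $H^\alpha(\real;U)$ and $0<\alpha<\frac12-\frac\theta\pi$, then $x$ has an optimal control in $\gU_+\cap H^\alpha(\real;U)$. For each $\theta\in(0,\pi/2)$ there is a system for which this fails at $\alpha=\frac12-\frac\theta\pi$.
\item[(4)] If every state has an optimal control, the trajectories produced by the optimal controls of least norm form a strongly continuous semigroup. On the domain of its generator these controls are given by a state feedback $u(t)=Kx(t)$, with $K$ bounded in the graph norm.
\end{description}
\end{theorem}

\begin{proof}
A function satisfying (\ref{freq}) is a multiplier, so that $\kappa<\infty$ by Theorem \ref{main1}. Conversely, suppose that every $p\in\gU_-$ has an optimal continuation. The one of least norm is the unique solution of $P_+\Phi(p+u)=0$ in $\gU_+$ that is orthogonal to $\gU_+\cap\ker(P_+\Phi)$. It depends linearly on $p$ and has closed graph. Hence it is bounded, and $\kappa<\infty$ by time invariance.

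By Theorem \ref{main1}, the set of multipliers of level $\gamma=\kappa/\sqrt{1+\kappa^2}$ is non-empty. It is convex, and it is compact in the weak operator topology. Since $\Phi$ commutes with the time shifts, conjugation by the shifts gives a commuting family of continuous affine maps of this set into itself. By the Markov--Kakutani theorem they have a common fixed point $Z$. A bounded, causal and shift-invariant operator is given by an $H^\infty$ function \cite{Wei}. For such an operator (\ref{MI}) is equivalent to (\ref{freq}), because $U$ is separable.

\textbf{(1).} No multiplier has a level smaller than the one just obtained. Hence $\sin\theta=\kappa/\sqrt{1+\kappa^2}$.

\textbf{(2).} If $u$ is optimal, take $f=-u$. Conversely, if $u'$ is an optimal continuation of $P_-f$, then $u=u'-P_+f$ solves (\ref{euler}). For $v\in\gU_+$, the equation $P_+\Phi v=0$ gives $\ip{\Phi v}{v}=0$, and is therefore equivalent to $\Phi v=0$.

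\textbf{(3).} Let $Z$ have level $\sin\theta$, and define the scalar functions
\[
\Lambda(i\omega)=(1+i\omega)^{-\alpha},\qquad E(i\omega)=e^{-2i\alpha\arctan\omega},
\]
so that $\Lambda=\Lambda^*E$. Write $f=\Lambda f_1$ with $f_1\in\gU$. Since $|E|=1$ and $\re E\ge\cos\pi\alpha$,
\[
\re\ip{E^*\Phi v}{Zv}=\re\ip{E^*\Phi v}{\Phi v}-\re\ip{E^*\Phi v}{(\Phi-Z)v}\ge(\cos\pi\alpha-\sin\theta)\|\Phi v\|^2 .
\]
The constant $\delta=\cos\pi\alpha-\sin\theta$ is positive by the assumption on $\alpha$. For $v\in\gU_+$ we have $Zv\in\gU_+$ and $\|Zv\|\le2\|\Phi v\|$. It follows that $\delta\|\Phi v\|\le2\|P_+E^*\Phi v\|$, and hence
\[
|\ip{E\Phi f_1}{v}|\le(2/\delta)\,\|f_1\|\,\|P_+E^*\Phi v\| .
\]
Lemma \ref{dual}(1), with $N=E\Phi$, gives $w\in\gU_+$ such that $E\Phi(w+f_1)\in\gU_-$. Since $\Lambda$ is causal, $u=\Lambda w$ belongs to $\gU_+\cap H^\alpha(\real;U)$, and $\Lambda^*$ maps $\gU_-$ into itself. Thus $\Phi(u+f)=\Lambda^*E\Phi(w+f_1)\in\gU_-$, i.e., $u$ is optimal.

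To prove sharpness, let $0<a<\frac12$, $\Pi=1$ and $G(s)=(1+s)^{-a}$. Like every $H^\infty$ function, $G$ has a stable well-posed realisation, whose state is the past input \cite{St05}. For $Z=\cos(\pi a)\,G^2$ we have
\[
|1-Z/\Phi|=|1-\cos(\pi a)\,e^{-2ia\arctan\omega}|\le\sin\pi a,
\]
so that $\theta\le\pi a$. Choose a Schwartz function $\varphi$ equal to $e^{-t}$ for $t\ge0$. Then $\psi=G^{-1}\varphi$ is a Schwartz function, and $P_\pm\psi\in H^\alpha(\real)$ for all $\alpha<\frac12$. Define $k\in\gU_+$ by $\hat k(s)=(1+s)^{a-1}$, so that $Gk=P_+\varphi$ and $k\notin H^{1/2-a}(\real)$. For $p=P_-\psi$ and $u=P_+\psi-k$ we get $\Phi(p+u)=G^*P_-\varphi\in\gU_-$. Hence $u$ is an optimal continuation of $p$, and it is the only one because $\Phi$ is injective. Since $u\notin H^{1/2-a}(\real)$, the first part of (3), applied with $f=p$, forces $\theta\ge\pi a$. Thus $\theta=\pi a$, and the conclusion fails at the endpoint.

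\textbf{(4).} Let $\gK x$ be the optimal control of least norm. As above, $\gK:\gX\to\gU_+$ is linear and bounded. Let $\mathcal T(t)x$ be the corresponding state, which is continuous in $t$ by well-posedness. The tail $(\gK x)(t+\cdot)$ is optimal for $\mathcal T(t)x$. Replacing it by any other optimal control for $\mathcal T(t)x$ gives another optimal control for $x$, so the tail has least norm. Therefore
\[
\gK\,\mathcal T(t)x=(\gK x)(t+\cdot)\quad\text{on }(0,\infty),
\]
and $\mathcal T$ is a strongly continuous semigroup. This identity also shows that $\gK$ maps the domain of the generator boundedly into $H^1(0,\infty;U)$, the domain of the generator of the left shift. The operator $Kx=(\gK x)(0)$ has the required properties.
\end{proof}

\begin{remark}
Every state has an optimal control if and only if (\ref{freq}) holds and $\ima\Gamma\subseteq P_+\Phi\,\gU$. The second condition is automatic for exactly controllable systems. It also holds whenever, for each $x$, the equation $\Phi(i\omega)\hat f(i\omega)=G(i\omega)^*\Pi\,\widehat{\Psi_0x}(i\omega)$ has a square-integrable solution, which can be checked one frequency at a time.
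\end{remark}

\begin{remark}
Consider the minimisation of the energy $\re\int\bar u\,y\,dt$ supplied to a stable passive one-port with impedance $G$. The weight is indefinite, and $\Phi=\re G$. If $|\arg G(i\omega)|\le\vartheta<\pi/2$, then $Z=\cos^2\!\vartheta\cdot G$ satisfies (\ref{freq}) with $\gamma=\sin\vartheta$. Hence the available energy of every reachable state can be extracted completely by a square-integrable input, and $\kappa\le\tan\vartheta$.
\end{remark}

\section{Systems with finitely many inputs}

We now make the criterion explicit for $U=\complex^m$. The state and output spaces remain arbitrary. Write $L^2_\pm=P_\pm L^2(\real;\complex^r)$. An $r\times m$ function $W\in H^\infty$ is \emph{outer} if $W\gU_+$ is dense in $L^2_+$. The Poisson integral of a function $V$ is
\[
V[s]=\frac{\re s}{\pi}\int_{\real}\frac{V(i\omega)}{|i\omega-s|^2}\,d\omega,\qquad \re s>0 .
\]
A matrix function $V>0$ is an \emph{$A_2$ weight} if
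\[
\sup_J\Big\|\Big(\frac1{|J|}\int_JV\,d\omega\Big)^{1/2}\Big(\frac1{|J|}\int_JV^{-1}d\omega\Big)^{1/2}\Big\|<\infty,
\]
where $J$ runs over the bounded intervals. This property is shared by all weights between $c^{-1}V$ and $cV$. We use the following known facts.

\begin{description}
\item[(F1)] Let $\gM\ne\{0\}$ be a closed subspace of $L^2(\real;\complex^m)$ which contains its right shifts, and suppose that these shifts intersect in $\{0\}$. Then $\gM=\Upsilon L^2_+$ for some $r\le m$, where $\Upsilon(i\omega)$ is almost everywhere an $m\times r$ isometry \cite{Hel}.
\item[(F2)] A square $H^\infty$ function is outer if and only if its determinant is outer. A bounded $V\ge0$ with $\log\det V\in L^1(d\omega/(1+\omega^2))$ can be written as $W_1W_1^*$ and as $W_2^*W_2$, with $W_1,W_2$ square and outer. The quotient of an $H^\infty$ function by a scalar outer function lies in $H^\infty$ if it is bounded on the imaginary axis \cite{WM,RR}.
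\item[(F3)] Let $V$ be bounded and almost everywhere positive definite. Then $P_+$ is bounded in the norm $\|f\|_V^2=\frac1{2\pi}\int\ip{V\hat f}{\hat f}\,d\omega$ if and only if $V$ is an $A_2$ weight (\cite{HMW} for scalars, \cite{TV} for matrices).
\item[(F4)] A matrix function $\Theta\in H^\infty$ with $\Theta(s)\Theta(s)^*\ge\delta I$ for some $\delta>0$ and all $\re s>0$ has a right inverse in $H^\infty$ \cite{Car,Fuh}.
\end{description}

\begin{theorem}\label{main3}
Consider a stable time-invariant well-posed system with $U=\complex^m$, $\Phi\ge0$ and $\Phi\neq0$. Every reachable state has an optimal control if and only if the following three conditions hold:
\begin{description}
\item[(1)] $\Phi=W^*W$ for an outer $r\times m$ function $W$, for some $r\le m$;
\item[(2)] $V=WW^*$ is an $A_2$ weight;
\item[(3)] for some $\delta>0$, $\ \det\big(W(s)W(s)^*\big)\ge\delta\exp\big((\log\det V)[s]\big)$ whenever $\re s>0$.
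\end{description}
If $r=m$, condition (3) is automatic. If $m=1$, the three conditions say that $\Phi$ is an $A_2$ weight.
\end{theorem}

\begin{proof}
By Theorems \ref{main1} and \ref{main2}, we have to characterise the condition $\kappa<\infty$. We first show that it implies (1), by verifying Lowdenslager's criterion \cite{Low}. Let $\gM_t$ be the closure of $\Phi^{1/2}\gU_t$, and let $y\in\bigcap_t\gM_t$. Given $f\in\gU$, there are $u_t\in\gU_t$ with $\|u_t\|\le(1+\kappa)\|f\|$ and $P_t\Phi(f-u_t)=0$. The latter equation says that $\Phi^{1/2}(f-u_t)$ is orthogonal to $\gM_t$. Hence
\[
\ip{y}{\Phi^{1/2}f}=\ip{P_t\Phi^{1/2}y}{u_t}\longrightarrow0\qquad(t\to\infty).
\]
Thus $y$ is orthogonal to $\ima\Phi^{1/2}$ and lies in its closure, so $y=0$. By (F1), $\gM_0=\Upsilon L^2_+$. The function $W=\Upsilon^*\Phi^{1/2}$ maps $\gU_+$ onto a dense subspace of $L^2_+$, and $\Upsilon W=\Phi^{1/2}$. This proves (1).

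Assume (1) from now on. Since $W$ is outer, $P_+\Phi f=0$ if and only if $P_+Wf=0$. By Lemma \ref{dual}(2), $\kappa<\infty$ if and only if, for some $C$,
\begin{equation}\label{Wineq}
\|W^*v\|\le C\,\|P_+W^*v\|\qquad\forall\,v\in L^2_+ .
\end{equation}
The matrix $W(i\omega)$ has rank $r$ almost everywhere, so one of its $r\times r$ minors is a nonzero $H^\infty$ function. By the Cauchy--Binet formula, $\det V$ is at least the squared modulus of this minor. Hence $\log\det V\in L^1(d\omega/(1+\omega^2))$, and (F2) gives $V=W_1W_1^*$ with $W_1$ square and outer. The function $\Theta=W_1^{-1}W$ satisfies $\Theta\Theta^*=I$ on the imaginary axis. By Cramer's rule and (F2) it lies in $H^\infty$, and so $\|\Theta(s)\|\le1$. Since $\Theta^*$ is isometric and maps $L^2_-$ into $\gU_-$,
\[
\|W^*v\|=\|W_1^*v\|\ \ge\ \|P_+W_1^*v\|\ \ge\ \|P_+\Theta^*P_+W_1^*v\|=\|P_+W^*v\| .
\]
Therefore (\ref{Wineq}) holds if and only if both inequalities can be reversed up to constants. As $W_1$ is injective, $P_+W_1^*L^2_+$ is dense in $L^2_+$. Thus (\ref{Wineq}) is equivalent to the pair of estimates
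\begin{align}
\|W_1^*v\|&\le C_1\|P_+W_1^*v\|&&\forall\,v\in L^2_+,\label{first}\\
\|k\|&\le C_2\|P_+\Theta^*k\|&&\forall\,k\in L^2_+.\label{second}
\end{align}

The subspace $W_1^*L^2_-$ of $L^2_-$ contains $\overline{\det W_1}\,L^2_-$, which is dense in $L^2_-$ because $\det W_1$ is outer. Hence $\|P_+W_1^*v\|=\inf_{p\in L^2_-}\|v+p\|_V$. So (\ref{first}) says that $P_+$ is bounded in the norm $\|\cdot\|_V$, and by (F3) it is equivalent to (2).

For $k(t)=e^{-\bar st}\xi$, $t>0$, we have $(P_+\Theta^*k)(t)=e^{-\bar st}\Theta(s)^*\xi$. Hence (\ref{second}) implies $\Theta(s)\Theta(s)^*\ge C_2^{-2}I$. Conversely, such a bound gives $\Theta L=I$ with $L\in H^\infty$ by (F4), and then $k=P_+L^*P_+\Theta^*k$ gives (\ref{second}). Since $\Theta(s)$ is a contraction, (\ref{second}) is therefore equivalent to a positive lower bound for
\[
\det\big(\Theta(s)\Theta(s)^*\big)=\frac{\det\big(W(s)W(s)^*\big)}{|\det W_1(s)|^2}.
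\]
The denominator equals $\exp((\log\det V)[s])$, because $\det W_1$ is outer. So (\ref{second}) is equivalent to (3).

If $r=m$ we may take $W_1=W$, and (3) holds with $\delta=1$. If $m=1$, then $V=\Phi$, and (1) follows from (2) and (F2), because the logarithm of a scalar $A_2$ weight belongs to $L^1(d\omega/(1+\omega^2))$.
\end{proof}

\begin{remark}\label{rational}
For a finite-dimensional system with $A$ Hurwitz, $W$ is rational. If $V^{-1}$ is unbounded on the imaginary axis, it either fails to be locally integrable or grows at least like $\omega^2$, and in both cases (2) fails. If $V^{-1}$ is bounded, $W$ has full row rank on the closed half-plane and at infinity, so (2) and (3) hold. The criterion is therefore that $\Phi(i\omega)$ has constant rank on $\real\cup\{\infty\}$. At $\omega=\infty$ this says that $R$ has the normal rank of $\Phi$, which for a nonnegative weight is the condition $\mathcal S^\star=\mathcal R^\star$ of \cite{FN14,FN16}. The condition at finite frequencies appears because we ask for square-integrability on the whole half-line.
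\end{remark}

\begin{remark}
If $m=1$ and $\Phi$ is comparable to $(1+|\omega|)^{-2a}$ with $a\ge0$, the criterion is $a<\frac12$. For rational functions $a$ is an integer, which is why only $a=0$ is seen in finite dimensions. For a rod with the temperature controlled at one end and fixed at the other, the cost in (\ref{heateq}) gives
\[
\Phi(i\omega)=\int_0^1\Big|\frac{\sinh\mu\xi}{\sinh\mu}\Big|^2d\xi,\qquad\mu^2=i\omega,
\]
so that $a=\frac14$. If the heat flux is controlled instead, the denominator becomes $\mu\cosh\mu$ and $a=\frac34$. In that case some reachable states have no optimal control.
\end{remark}

Condition (2) concerns $WW^*$, and not the Popov function $W^*W$. We close the section with a consequence of this reversal. By Remark \ref{rational}, two comparable rational Popov functions are either both solvable or both unsolvable. In general this is far from true.

\begin{proposition}\label{robust}
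Let $\Phi$ be a bounded $m\times m$ function which is positive definite almost everywhere, and fix $c>1$. All measurable $\Phi'$ with $c^{-1}\Phi\le\Phi'\le c\,\Phi$ have finite gain if and only if $w=\|\Phi(i\omega)\|$ is a scalar $A_2$ weight and $\Phi\ge\delta wI$ for some $\delta>0$.
\end{proposition}

\begin{proof}
The proof of Theorem \ref{main3} characterises $\kappa<\infty$ for any bounded nonzero $\Phi\ge0$. Suppose that $\Phi$ is comparable to $wI$, with $w$ an $A_2$ weight. By (F2), each $\Phi'$ has a square outer factor $W'$. The matrices $W'W'^*$ and $\Phi'=W'^*W'$ have the same eigenvalues, so $W'W'^*$ is comparable to $wI$, and the gain is finite.

Conversely, suppose that all $\Phi'$ have finite gain. Then $\Phi=W^*W$ with $W$ square and outer, and $V=WW^*$ is an $A_2$ weight. We may assume $m\ge2$. Let $E$ be an off-diagonal matrix unit, so that $E^2=0$, and let $n\in H^\infty$ be scalar and small. Put $N=I+nE$. Then $N^{-1}=I-nE$, the function $NW$ is outer, and $\Phi'=(NW)^*NW$ is admissible in the statement. For each $p\in\gU_-$ there is thus $u\in\gU_+$ with $P_+NW(p+u)=0$. By causality $NW(p+u)=P_-NWp$, and since $EN=E$,
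\[
P_+Wp+Wu=P_+N^{-1}P_-NWp=-EP_+nP_-Wp .
\]
The choice $n=0$ shows that $P_+Wp\in W\gU_+$. Hence $EP_+nP_-Wp\in W\gU_+$. This extends to all $n\in H^\infty$ by scaling, and to all $p\in\gU$ because $P_-WP_+=0$. The closed graph theorem in each variable and the uniform boundedness principle now give
\begin{equation}\label{bilinear}
\|W^{-1}EP_+nP_-Wp\|\le C\,\|n\|_\infty\|p\| .
\end{equation}
For $\re\lambda>0$ and $\xi\in\complex^m$, take
\[
n(s)=\frac{2\re\lambda}{s+\bar\lambda},\qquad \hat p(i\omega)=\frac{W(i\omega)^*\xi}{\lambda-i\omega}.
\]
Then $\|n\|_\infty=2$ and $\|p\|^2=\ip{V[\lambda]\xi}{\xi}/(2\re\lambda)$. By Plancherel's theorem, for $t>0$,
\[
(nP_-Wp)(t)=2\re\lambda\;e^{-\bar\lambda t}\int_{-\infty}^0e^{\bar\lambda\tau}(Wp)(\tau)\,d\tau=e^{-\bar\lambda t}\,V[\lambda]\xi .
\]
With $\eta=EV[\lambda]\xi$, the square of the left-hand side of (\ref{bilinear}) is $\ip{V^{-1}\eta}{\eta}[\lambda]/(2\re\lambda)$. By Jensen's inequality this is at least $\ip{V[\lambda]^{-1}\eta}{\eta}/(2\re\lambda)$. We conclude that
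\[
\|V[\lambda]^{-1/2}E\,V[\lambda]^{1/2}\|\le2C .
\]
The off-diagonal matrix units generate the full matrix algebra, so the same bound, with a larger constant, holds for all $E$ of norm one. Choose $E$ to map a unit eigenvector for the largest eigenvalue of $V[\lambda]$ to one for the smallest. It follows that the condition number of $V[\lambda]$ is bounded independently of $\lambda$. Letting $\re\lambda\to0$, we find that $V$, and hence $\Phi$, is comparable to $wI$. Since $V$ is an $A_2$ weight, so is $w$.
\end{proof}

For example, $\Phi=\operatorname{diag}((1+\omega^2)^{-1/4},1)$ has finite gain, but there are Popov functions arbitrarily close to it in relative terms that do not. These functions are themselves $A_2$ weights, so $WW^*$ cannot be replaced by $\Phi$ in Theorem \ref{main3}.

\section{Concluding remarks}

We have shown that the existence of square-integrable optimal controls in singular LQ problems is governed by a convex condition, namely approximation of the Popov operator by a causal operator with relative error below one. For stable time-invariant systems this is necessary and sufficient for solvability from all reachable states. For time-varying and finite-horizon problems it is equivalent to solvability from these states with a uniform bound. The generalised Riccati equation gives the special multipliers that are multiples of a causal projection.

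Two questions are left open. The first is whether finite-horizon solvability of a time-invariant problem can be read from the transfer function, since the multiplier of Theorem \ref{main1} is in general time-varying. The second concerns the undiscounted free-endpoint problem of \cite{FN14} in infinite dimensions, where the controls are only locally square-integrable and the system need not be stable.

\end{document}
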